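# ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION BY SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

In this paper we study when a simulated annealing search, adding or deleting one predictor at a time, delivers in polynomial time the oracle rate and the confidence balls that Belitser and Ghosal [1] obtained for the exact empirical Bayes posterior. We give a sufficient condition on the design. It is also necessary if the oracle rate is to persist when predictors are dropped or adjusted for. The condition holds, however severe the collinearity, for Gaussian predictors with nonnegative partial correlations and for half-integer Matérn fields at arbitrary sites, and it survives the addition of a fixed number of latent factors. No minimal signal strength is assumed, and the chain need not mix.

**1. Introduction.** The oracle inequalities of [1] hold for every design matrix, but they concern a maximum, or an average, over exponentially many models. Section 2 of the supplement to [1] proposes simulated annealing for this task, without a guarantee. The question is whether the statistical theory applies to the model that such a search actually returns.

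Existing guarantees for Bayesian variable selection give up the freedom of the design. Yang, Wainwright and Jordan [14] prove rapid mixing of a chain with swap moves, under a restricted eigenvalue condition and a gap between large and small coefficients. Kumar et al. [9] sample spike-and-slab posteriors for nearly orthogonal random designs. Some restriction is to be expected. Zhang, Wainwright and Jordan give a conditional hardness result for ill-conditioned designs [16], and show that the Lasso misses the oracle rate on a design made of $2\times2$ blocks [17].

Special algorithms are known for some ill-conditioned designs. Kelner et al. treat predictors that are walk-summable *jointly with the response* [6], graphical designs of small treewidth [7], and latent factors, with a sample size quadratic in the sparsity $s$ [8]. Chandrasekaran, Meka and Stavropoulos [2] allow any design, but need a random support and a sample size polynomial in $s$.

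We show that annealing of the likelihood is governed by one index of the design (Theorems 1–3), and we bound this index for several classes (Theorem 4). To our knowledge, no polynomial-time method was known to attain the rate $s\log p/n$ from $n\asymp s\log p$ observations, for all $s$-sparse parameters, over the walk-summable or the Matérn classes. We also show that the schedule in the supplement to [1] has to be changed (Proposition 1).

Several ingredients are borrowed. The index is a block version of the submodularity ratio of Das and Kempe [3], and the joint use of additions and deletions goes back to forward–backward selection [15]. Tempering the likelihood alone is standard [12]. The analysis of an unmixed chain through its entropy production is due to Liu et al. [10]. Our walk-summable bound is related to the effective resistance argument of [6], and the Matérn bound rests on Fefferman's finiteness principle [5].

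**2. Empirical Bayes posterior and computation.** Let $Y=X\theta+\sigma\varepsilon$, where $X$ is $n\times p$ with columns $x_j$, $\varepsilon\sim N_n(0,\mathrm{Id})$, $\sigma$ is known and $p\ge3$. For $I\subseteq[p]$, let $H_I$ be the projection onto the span of $\{x_j:j\in I\}$. Let $\mathcal I$ consist of the sets with linearly independent columns, including $\varnothing$. Put $\ell(j)=j\log(ep/j)$, $\ell(0)=0$, and

$$
\operatorname{pen}(I)=a\,\ell(|I|)+\tfrac12|I|\log(1+g),\qquad
w_T(I)=\exp\Big\{\frac{\|H_IY\|^2}{2\sigma^2T}-\operatorname{pen}(I)\Big\}.
$$

Let $\pi_T\propto w_T$ on $\mathcal I$. Then $\pi_1$ is the empirical Bayes model posterior of [1], with prior constant $a$ and slab parameter $g$. We assume $a\ge24$ and $0<g\le p$.

A *step at temperature $T$* from $I$ picks $j\in[p]$ uniformly and proposes $I'=I\triangle\{j\}$. The proposal is rejected if $I'\notin\mathcal I$, and is otherwise accepted with probability $\min\{1,w_T(I')/w_T(I)\}$. With the rank-one updates in the supplement to [1], a step takes $O(n^2)$ arithmetic operations.

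*The algorithm.* Let $L\ge0$ be the least integer with $2^L\ge\|Y\|^2/\sigma^2$. Start at $\varnothing$. For $T=2^L,2^{L-1},\dots,1$, run one *stage*: an independent geometric number of steps at temperature $T$, with values in $\{0,1,\dots\}$ and mean $N$. Return the last state $\hat I$, the least squares estimator $\hat\theta$ in that model, and the radius

$$
\hat\rho^2=\sigma^2\{\log p+\ell(|\hat I|)\}.
$$

By Jensen's inequality, the expected number of stages is at most $2+\log_2(1+n+\|X\theta\|^2/\sigma^2)$. This is at most $2p$ under the mild restriction

$$
1+n+\|X\theta\|^2/\sigma^2\le2^p. \tag{1}
$$

Write $b(I)=\|(\mathrm{Id}-H_I)X\theta\|^2$. The oracle rate is

$$
r^2(\theta)=\sigma^2\log p+\min_{I\in\mathcal I}\{b(I)+\sigma^2\ell(|I|)\}.
$$

We say that $\theta$ satisfies the excessive bias restriction, $\theta\in\Theta_{\rm eb}(t,\tau)$, if some minimizer $S_\tau$ of $b(I)+\tau\sigma^2\ell(|I|)$ over $\mathcal I$ has

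$$
b(S_\tau)\le t\sigma^2\{\log p+\ell(|S_\tau|)\}.
$$

These notions follow [1], apart from the terms $\log p$. For nonempty models those terms cost at most a factor 2.

**3. Main results.** Fix an integer $m\le\sqrt p$. We assume that every set of at most $m$ nonzero columns is linearly independent. The columns may be arbitrarily close to dependent.

The *synergy index* $\gamma_k(X,m)$ is the least $\gamma\ge1$ such that, for all $y\in\mathbb R^n$ and all $I\subsetneq J\in\mathcal I$ with $|J|\le m$,

$$
\|(H_J-H_I)y\|^2\le\gamma\,|J\setminus I|\max_{B\subseteq J\setminus I,\ |B|\le k}\|(H_{I\cup B}-H_I)y\|^2. \tag{2}
$$

Thus a group of predictors explains, per member, at most $\gamma$ times what its best $k$ members explain together. The index is finite by compactness and does not depend on the scaling of the columns.

**Theorem 1** (Oracle rate and size). *Let $k\ge1$, $\gamma\ge\gamma_k(X,m)$, $K=10^6a^2k^5\gamma^3$ and $N\ge p^{6+4a(k-1)}$. Suppose that $\theta\in\mathbb R^p$ satisfies (1) and $Kr^2(\theta)\le\sigma^2m\log p$. Then, with probability at least $1-16p^{-2}$ over the data and the algorithm,*

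$$
\|X\hat\theta-X\theta\|^2\le Kr^2(\theta),\qquad \hat\rho^2\le Kr^2(\theta).
$$

**Theorem 2** (Coverage). *Suppose in addition that $\theta\in\Theta_{\rm eb}(t,\tau)$ with $\tau\ge66a\gamma k$. Then, with probability at least $1-16p^{-2}$, the conclusions of Theorem 1 hold together with*

$$
\|X\hat\theta-X\theta\|^2\le3K(1+t)\hat\rho^2 .
$$

For the converse, take $I\subsetneq J\in\mathcal I$ with $|J|\le m$. The corresponding *minor* of $X$ has columns $(\mathrm{Id}-H_I)x_j$ for $j\in J\setminus I$, and zero columns elsewhere. It is the design that remains after adjusting for $I$ and dropping the predictors outside $J$.

**Theorem 3** (Necessity). *Let $k\le\sqrt p$ and $2\le u\le\gamma_k(X,m)$. There are a minor $Z$ and a parameter $\theta$, with $\|Z\theta\|^2\le\sigma^2um\log p$, for which the following holds in the regression on $Z$. Start at $\varnothing$ and make $n_*$ steps at nonincreasing temperatures not below 1. The temperatures and $n_*$ may depend on $Y$ and on auxiliary randomness, but not on the moves. Then*

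$$
P\big(\|Z\hat\theta-Z\theta\|^2\ge u\,r^2(\theta)/6\big)\ge1-2p^{-2}-p^{9-6k}\,\mathrm En_* .
$$

**Corollary 1.** *Let $X_p$ be a sequence of designs as above, with $p\to\infty$, $n\le p$, $m=m_p\le p^{1/3}$ and $a$ fixed. The following are equivalent.*

(a) *$\sup_p\gamma_k(X_p,m_p)<\infty$ for some $k$.*

(b) *For some constants $c$ and $K'$, the algorithm with $N=p^c$ has squared prediction loss at most $K'r^2(\theta)$ with probability tending to one, uniformly over the minors of $X_p$ and their parameters satisfying (1).*

The index depends on $X$ only through $X'X$. For a positive definite $p\times p$ matrix $\Sigma$, write $\gamma_k[\Sigma]=\gamma_k(\Sigma^{1/2},m)$, and let $\Sigma_J$ denote a principal submatrix.

**Theorem 4** (Designs with bounded index).

(i) *If $\Sigma$ has unit diagonal and $\Sigma_J\succeq\phi\,\mathrm{Id}$ for $|J|\le m$, then $\gamma_1[\Sigma]\le1/\phi$.*

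(ii) *If $\Sigma^{-1}$ is a sum of matrices $vv'$, where each $v$ has at most two nonzero entries, then $\gamma_2[\Sigma]=1$. This holds whenever the off-diagonal entries of $\Sigma^{-1}$ are nonpositive.*

(iii) *Let $\nu\in\{\frac12,\frac32,\dots\}$ and $d\ge1$. There are $k$ and $\gamma$, depending only on $\nu$ and $d$, such that $\gamma_k[\Sigma]\le\gamma$ for every Matérn covariance matrix of smoothness $\nu$, with any range, at any distinct sites in $\mathbb R^d$. For $\nu=\frac12$ one can take $k=2$.*

(iv) *For every $p\times q$ matrix $\Lambda$, $\gamma_{(q+1)k}[\Sigma+\Lambda\Lambda']\le\gamma_k[\Sigma]$.*

(v) *If $c_1\Sigma_J\preceq\tilde\Sigma_J\preceq c_2\Sigma_J$ for $|J|\le m$, where $c_1>0$, then any design with Gram matrix $\tilde\Sigma$ has index of order $k$ at most $(c_2/c_1)\gamma_k[\Sigma]$.*

The matrices in (ii) are the covariances of walk-summable models [11]. They include Gaussian free fields on arbitrary graphs, Gaussian trees, the Gram matrix of the change-point design, and block diagonal matrices with $2\times2$ blocks.

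**Corollary 2.** *Let $\Sigma_0$ be as in (ii) or (iii), let $\Lambda$ be $p\times q$, and let the rows of $X$ be independent $N_p(0,\Sigma)$, where*

$$
\Sigma_0+\Lambda\Lambda'\preceq\Sigma\preceq c(\Sigma_0+\Lambda\Lambda').
$$

*There is a constant $C$, depending only on $a,c,q$ and, in case (iii), on $\nu,d$, with the following property. Let $N=p^C$, and let $\theta$ have at most $s$ nonzero entries, $s\ge1$. If $Cs\le\min\{\sqrt p,\,n/\log p\}$ and $1+n+2n\theta'\Sigma\theta/\sigma^2\le2^p$, then*

$$
P\Big((\hat\theta-\theta)'\Sigma(\hat\theta-\theta)\le C\sigma^2\frac{s\log p}{n}\Big)\ge1-17p^{-2}.
$$

The algorithm is not told $\Sigma$, the sites, the factors or $s$.

The scheme in the supplement to [1] tempers the whole posterior. It accepts with probability $\min\{1,(w_1(I')/w_1(I))^{1/T_i}\}$ at step $i$, where $T_i=1$ or $T_i$ decreases like $1/\log(1+i)$. Such schemes can fail on a nearly orthogonal design.

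**Proposition 1.** *Let $X$ have independent $N(0,1)$ entries, with $n<p$. Run the scheme just described from $\varnothing$, with all $T_i\le\bar T$, where $\bar T\ge1$. Let $\theta=(\sigma M,0,\dots,0)'$ with $M^2\ge n^6(6a\log p+9n\bar T)$. Then $r^2(\theta)\le3\sigma^2\log p$. However, with probability at least $1-n/p-10/n$, every model visited in the first $e^n$ steps has $\|H_IY-X\theta\|^2\ge n\sigma^2/2$.*

The results have limits. The constants and the degree of the running time are large, especially for smooth Matérn fields. The inflation factor and the threshold for $\tau$ in Theorem 2 depend on $k$ and $\gamma$. Theorem 3 concerns this chain, not all algorithms. We do not claim that $\hat I$ maximizes $\pi_1$ or that its law is close to $\pi_1$.

**4. Proof of Theorem 1.** In all proofs $\sigma=1$, $\mu=X\theta$ and $h=\log p$. The function $\ell$ is increasing and subadditive, with $\ell(j)\ge j$ and $\binom pj\le e^{\ell(j)}$. Hence

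$$
\sum_{J\subseteq[p]}e^{-2\ell(|J|)}\le2. \tag{3}
$$

The increments $\ell(j)-\ell(j-1)$ are at most $2h$, and they are at least $h/2$ when $j\le\sqrt p$. The corresponding bounds for the increments of $\operatorname{pen}$ are $3ah$ and $ah/2$. Also,

$$
\ell(j)\le mh/24\quad\Longrightarrow\quad j\le m/12\ \text{ and }\ jh\le2\ell(j). \tag{4}
$$

Since $\mathrm Ee^{\chi_j^2/4}=2^{j/2}$, Markov's inequality and (3) show that the event

$$
\mathcal A=\{\|H_J\varepsilon\|^2\le10\ell(|J|)+8h\ \text{ for all }J\subseteq[p]\}
$$

has probability at least $1-2p^{-2}$.

We need two auxiliary lemmas. Call $I\in\mathcal I$ *stable at $T$* if

- $\|(H_{I\cup B}-H_I)Y\|^2\le8akTh$ whenever $|B|\le k$ and $I\cup B\in\mathcal I$;
- in case $|I|\le\sqrt p$, $\|(H_I-H_{I\setminus\{j\}})Y\|^2\ge Th$ for all $j\in I$.

**Lemma 1.** *Fix $Y$, and let $\eta$ be the law of the last state of a stage at temperature $T$ started at $I_0$. Then $\eta(I)\le w_T(I)/w_T(I_0)$. If $\log(1/\pi_T(I_0))\le2p$ and $N\ge p^{6+4a(k-1)}$, the last state is stable at $T$ with probability at least $1-5p^{-3}$.*

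**Proof of Lemma 1.** Write $\pi=\pi_T$. The transition matrix $P$ is irreducible and reversible with respect to $\pi$. The first claim follows from $\pi(I_0)P^i(I_0,I)\le\pi(I)$.

Let $f=\eta/\pi>0$ and $f_0=1_{\{I_0\}}/\pi$. The geometric length gives $(N+1)\eta=\delta_{I_0}+N\eta P$, that is, $N(f-Pf)=f_0-f$. Multiplying by $\log f$ and integrating,

$$
N\,\pi[(f-Pf)\log f]=\log f(I_0)-\pi[f\log f]\le\log(1/\pi(I_0))\le2p .
$$

For an edge $e=\{I,I'\}$ between neighbouring models, put

$$
c_e=\min\{\pi(I),\pi(I')\}/p,\qquad d_e=\big(\sqrt{f(I)}-\sqrt{f(I')}\big)^2 .
$$

Reversibility and the inequality $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ give

$$
\sum_ec_ed_e\le\frac p{2N}. \tag{5}
$$

Let $I$ be unstable. If the first requirement fails, adding $B$ multiplies $w_T$ by at least $e^{4akh-3akh}\ge p^{k+3}$. If the second fails, deleting $j$ multiplies it by at least $e^{(a-1)h/2}\ge p^4$. So we can choose $I'$ at Hamming distance $i\le k$ from $I$ with $\pi(I')\ge p^{i+3}\pi(I)$, and a path of $i$ edges from $I$ to $I'$.

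Each intermediate state of the path arises from $I$ by at most $k-1$ additions. Hence $\pi(I)\le p^{3a(k-1)+1}c_e$ for every edge $e$ of the path. By the Cauchy–Schwarz inequality, $f(I)\le2f(I')+2k\sum_{e\in\text{path}}d_e$, and therefore

$$
\eta(I)\le2p^{-i-3}\eta(I')+2kp^{3a(k-1)+1}\sum_{e\in\text{path}}c_ed_e .
$$

Now sum over unstable $I$. Given $I'$ and $i$, there are at most $p^i/i!$ choices of $I$. An edge lies on at most $p^k$ paths, since the start of such a path is within distance $k-1$ of one of its endpoints. By (5), the sum is at most

$$
4p^{-3}+kp^{3a(k-1)+k+2}/N\le5p^{-3}.\qquad\square
$$

Condition (2) speaks only of additions. The next lemma shows that it also controls deletions.

**Lemma 2.** *Let $I,S\in\mathcal I$, $J=I\cup S$ and $|J|\le m$. If $\|(H_I-H_{I\setminus\{j\}})y\|^2\ge\lambda>0$ for all $j\in I$, then*

$$
|J|\le k^2\gamma\,\big\{11|S|+2\|H_Iy-H_Sy\|^2/\lambda\big\}.
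$$

**Proof of Lemma 2.** We may assume $J\neq\varnothing$. For $j\in J$, let $v_j$ be a unit vector in the range of $H_J$ orthogonal to all $x_i$, $i\in J\setminus\{j\}$. Let $v=\sum_j\pm v_j$, with any signs. If $B\subseteq J$ and $j\notin B$, then $H_Bv_j=0$, so $\|H_Bv\|\le|B|$. Applying (2) to the pair $\varnothing\subsetneq J$ gives $\|v\|^2\le k^2\gamma|J|$. Choosing the signs suitably, we obtain

$$
\sum_{j\in J}|\langle v_j,x\rangle|\le k\sqrt{\gamma|J|}\,\|x\|,\qquad x\in\mathbb R^n. \tag{6}
$$

For $j\in I\setminus S$, the vector $H_Iv_j$ spans the range of $H_I-H_{I\setminus\{j\}}$, and $H_Sv_j=0$. Thus

$$
\sqrt\lambda\,\|H_Iv_j\|\le|\langle H_Iv_j,y\rangle|=|\langle v_j,H_Iy-H_Sy\rangle| .
$$

The projection $Q=H_J-H_I$ has rank at most $|S|$, and $\|Qv_j\|=\sqrt{\pi/2}\,\mathrm E|\langle v_j,Q\xi\rangle|$ for $\xi\sim N_n(0,\mathrm{Id})$. Sum the inequality $1\le\|H_Iv_j\|+\|Qv_j\|$ over $j\in I\setminus S$ and use (6) twice:

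$$
|J|-|S|\le k\sqrt{\gamma|J|}\,\Big\{\|H_Iy-H_Sy\|/\sqrt\lambda+\sqrt{\pi|S|/2}\Big\}.
$$

Add $|S|\le k\sqrt{\gamma|J||S|}$, divide by $\sqrt{|J|}$ and square. $\square$

**Proof of Theorem 1.** Fix data in $\mathcal A$. Let $S$ attain the minimum in $r^2=r^2(\theta)$, and put $R=b(S)+(|S|+1)h$. By (4), $|S|\le m/12$ and $R\le2r^2$. Define

$$
G(I)=\|(H_{I\cup S}-H_I)Y\|^2,\qquad D(I)=\|(H_{I\cup S}-H_S)Y\|^2 .
$$

For every $I$,

$$
D(I)\le2b(S)+2\|H_{I\cup S}\varepsilon\|^2\le20\ell(|I|)+40R. \tag{7}
$$

Set $T_*=320k^2\gamma$ and $V=240a^2k^3\gamma^2R$, so that

$$
4T_*V\le0.62\,Kr^2\le mh. \tag{8}
$$

*Stable models.* Suppose that $I$ is stable at $T\ge1$ and $\operatorname{pen}(I)\le4T_*V$. By (4) and (8), $|I|\le m/12$. So (2) applies to $I\subseteq I\cup S$ and gives

$$
G(I)\le8a\gamma kTR. \tag{9}
$$

Apply Lemma 2 with $\lambda=Th$. Using $\|H_IY-H_SY\|^2\le2G(I)+2D(I)$, (7), (9) and $\ell(|I|)\le2h|I|$, we get

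$$
h|I|\le k^2\gamma\,\{32a\gamma kR+171R+160h|I|/T\}.
$$

If $T\ge T_*$, this yields $h|I|\le80ak^3\gamma^2R$. Since $\operatorname{pen}(I)\le3ah|I|$,

$$
\operatorname{pen}(I)\le V\qquad\text{if }T\ge T_*. \tag{10}
$$

*Successful stages.* Call a stage from $I_0$ to $I$ *successful* if $I$ is stable at the temperature of the stage and

$$
\operatorname{pen}(I)\le2\operatorname{pen}(I_0)+V .
$$

As long as all stages are successful, every last state has $\operatorname{pen}(I)\le4T_*V$. Indeed, while $T\ge T_*$, a stage that starts with penalty at most $V$ ends with penalty at most $3V$, and hence at most $V$ by (10). The number $i_0$ of stages with $T<T_*$ satisfies $2^{i_0}\le2T_*$, and after $i$ of them the penalty is at most $(2^{i+1}-1)V$.

*Probability of success.* Consider a stage at $T$ started at $I_0$, all earlier stages having been successful. Then

$$
G(I_0)\le16a\gamma kTR .
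$$

For the first stage this holds because $G(\varnothing)\le\|Y\|^2\le T$. For later stages it is (9) at temperature $2T$.

For every $I\in\mathcal I$ we have $\|H_IY\|^2-\|H_{I_0}Y\|^2\le D(I)+G(I_0)$. By (7) and $\operatorname{pen}(I)\ge24\ell(|I|)$,

$$
\log\frac{w_T(I)}{w_T(I_0)}\le-2\ell(|I|)-\tfrac12\operatorname{pen}(I)+\operatorname{pen}(I_0)+9a\gamma kR. \tag{11}
$$

By (3), (11) and the first part of Lemma 1, the requirement on the penalty fails with probability at most $2\exp(9a\gamma kR-V/2)\le2p^{-3}$. Summing the exponential of (11) over all $I$ gives

$$
\log(1/\pi_T(I_0))\le\log2+Kr^2\le2p .
$$

So, by the second part of Lemma 1, the stage is unsuccessful with probability at most $7p^{-3}$. The number of stages is a function of $Y$ with mean at most $2p$. Hence, with probability at least $1-16p^{-2}$, the event $\mathcal A$ holds and all stages are successful.

*Conclusion.* On this event, $\hat I$ is stable at 1 and $\operatorname{pen}(\hat I)\le0.62Kr^2$. In particular, $\hat\rho^2\le Kr^2$. With $J=\hat I\cup S$,

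$$
\begin{aligned}
\|H_{\hat I}Y-\mu\|^2&=b(J)+\|(H_J-H_{\hat I})\mu\|^2+\|H_{\hat I}\varepsilon\|^2\\
&\le b(S)+2G(\hat I)+3\|H_J\varepsilon\|^2\\
&\le19a\gamma kR+\tfrac54\operatorname{pen}(\hat I)\le Kr^2 .\qquad\square
\end{aligned}
$$

**5. Proof of Theorem 2.** We work on the event of the preceding proof. Put $\ell_\tau=\ell(|S_\tau|)$ and $\hat\ell=\ell(|\hat I|)$. Comparing $S_\tau$ with $S$ gives $\ell_\tau\le\ell(|S|)+b(S)/\tau\le r^2$. By (4), the set $J=\hat I\cup S_\tau$ has at most $m$ elements, and $h|S_\tau|\le2\ell_\tau$.

Stability at 1 and (2) give $\|(H_J-H_{\hat I})Y\|^2\le16a\gamma k\ell_\tau$. By the definition of $S_\tau$ and the event $\mathcal A$,

$$
\tau(\ell_\tau-\hat\ell)\le b(\hat I)-b(S_\tau)\le\|(H_J-H_{\hat I})\mu\|^2\le32a\gamma k\ell_\tau+20(\ell_\tau+\hat\ell)+16h .
$$

As $\tau\ge66a\gamma k$, it follows that $\ell_\tau\le3\hat\ell+h$. The excessive bias restriction now gives

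$$
r^2\le(1+t)(h+\ell_\tau)\le3(1+t)\hat\rho^2,
$$

and the claim follows from the loss bound of Theorem 1. $\square$

**6. Proofs of Theorem 3 and Corollary 1.**

**Proof of Theorem 3.** Since $\gamma_k(X,m)>1$, equality holds in (2) for some $I\subsetneq J$ and some nonzero $y$ in the range of $H_J-H_I$. Let $Z$ be the corresponding minor and $s=|J\setminus I|$. From now on, projections refer to $Z$. Let $\mu=Z\theta$ be the multiple of $y$ with $\|\mu\|^2=ush$. Then

$$
\|H_B\mu\|^2\le h\quad\text{for }|B|\le k,\qquad r^2(\theta)\le3sh .
$$

Any model with fewer than $k$ predictors thus has loss at least $(us-1)h\ge u\,r^2(\theta)/6$.

Condition on data in $\mathcal A$ and on the schedule. The weights $w_T$ are invariant under a step at temperature $T$, increase as $T$ decreases, and satisfy $w_T(\varnothing)=1$. By induction, the law of the state after any step is bounded pointwise by the current weights, and hence by $w_1$.

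For $|B|=k$ we have $\|H_BY\|^2\le20\ell(k)+18h$. So the probability that the state has size $k$ after a given step is at most

$$
\exp\{9h-(a-11)\ell(k)\}\le p^{9-6k}.
$$

Sizes change by at most one per step, and a union bound over the steps completes the proof. $\square$

**Proof of Corollary 1.** The projections of a minor $Z$ have the form $H_{I\cup B}-H_I$. Hence $\gamma_k(Z,\lfloor\sqrt p\rfloor)\le\gamma_k(X_p,m_p)$. Also $r^2(\theta)\le3m_ph$ for every parameter of $Z$. So (a) implies (b) by Theorem 1.

Conversely, assume (b), and fix $k$ with $6k>c+11$. If $\gamma_k(X_p,m_p)$ were unbounded, Theorem 3 would apply along a subsequence with $u=6K'+2$. For large $p$ its parameter satisfies (1), so $\mathrm En_*\le2p^{c+1}$. The loss would then exceed $K'r^2(\theta)$ with probability tending to one, contradicting (b). $\square$

**7. Proof of Theorem 4.** For $f\in\mathbb R^p$ put $\|f\|_J^2=f_J'\Sigma_J^{-1}f_J$, which increases with $J$. If $X'X=\Sigma$ and $f=X'y$, then $\|H_Jy\|^2=\|f\|_J^2$. With $A=J\setminus I$, condition (2) therefore reads

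$$
\|f\|_J^2-\|f\|_I^2\le\gamma|A|\max_{B\subseteq A,\,|B|\le k}\big(\|f\|_{I\cup B}^2-\|f\|_I^2\big). \tag{12}
$$

Replacing $y$ by $(\mathrm{Id}-H_I)y$ shows that it suffices to verify (12) when $f$ vanishes on $I$. We assume this below. Part (v) is then immediate.

*Part* (i). We have $\|f\|_J^2\le\phi^{-1}\sum_{j\in A}f_j^2$ and $f_j^2=\|f\|_{\{j\}}^2\le\|f\|^2_{I\cup\{j\}}$.

*Part* (ii). We first check that the assumed form is preserved by Schur complements. To eliminate one coordinate, write the vectors that involve it as $(t_i,u_i)$, where $t_i\ne0$ and $u_i$ has at most one nonzero entry. By Lagrange's identity, their contribution to the Schur complement is

$$
\Big(\sum_it_i^2\Big)^{-1}\sum_{i<j}(t_iu_j-t_ju_i)(t_iu_j-t_ju_i)' .
$$

The other vectors are unaffected. So $\Sigma_J^{-1}$ has the assumed form, and so does its principal submatrix $\Omega$ on $A$. Write $\Omega=\sum_vvv'$.

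The matrix $\Gamma=\Omega^{-1}$ is the conditional covariance of $A$ given $I$, and $\|f\|_{I\cup B}^2=f_B'\Gamma_B^{-1}f_B$ for $B\subseteq A$. By the Cauchy–Schwarz inequality,

$$
\|f\|_J^2=\sum_v(v'f_A)^2\le\Big(\sum_vv'\Gamma v\Big)\max_{B\subseteq A,\,|B|\le2}\|f\|_{I\cup B}^2 .
$$

The sum in parentheses is $\operatorname{tr}(\Omega\Gamma)=|A|$, which proves the first claim.

If $\Psi=\Sigma^{-1}$ has nonpositive off-diagonal entries, then $\Sigma$ is entrywise nonnegative, so $c=\Sigma\mathbf 1$ has positive entries. With $e_i$ the coordinate vectors,

$$
\Psi=\sum_{i<j}|\Psi_{ij}|c_ic_j\Big(\frac{e_i}{c_i}-\frac{e_j}{c_j}\Big)\Big(\frac{e_i}{c_i}-\frac{e_j}{c_j}\Big)'+\sum_i\frac{e_ie_i'}{c_i}.
$$

*Part* (iv). The squared norm on $J$ associated with $\Sigma+\Lambda\Lambda'$ is

$$
\min_{c\in\mathbb R^q}\{\|f-\Lambda c\|_J^2+\|c\|^2\}.
$$

Let $M$ be its largest value on the sets $I\cup B$ with $B\subseteq A$ and $|B|\le(q+1)k$. Any $q+1$ of the convex sets

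$$
\{c:\|f-\Lambda c\|_{I\cup B}^2+\|c\|^2\le M\},\qquad B\subseteq A,\ |B|\le k,
$$

have a common point. By Helly's theorem, all of them share a point $c$. Put $M_0=\|f-\Lambda c\|_I^2+\|c\|^2$. The general form of (12) for $\Sigma$, applied to $f-\Lambda c$, gives

$$
\|f-\Lambda c\|_J^2+\|c\|^2\le M_0+\gamma|A|(M-M_0)\le\gamma|A|M .
$$

*Part* (iii). Rescale the sites so that the range is 1, and identify indices with sites. The Matérn correlation is the same function of distance in every dimension. Embedding $\mathbb R^d$ in $\mathbb R^{d+1}$ if necessary, we may thus take $d$ odd. Then $\alpha=\nu-\frac12$ and $\beta=\nu+\frac d2$ are integers. Constants in $\lesssim$ depend only on $\nu$ and $d$.

The spectral density is proportional to $(1+|\omega|^2)^{-\beta}$. So the reproducing kernel Hilbert space is the Sobolev space $\mathcal H$ of order $\beta$, with

$$
\|F\|_{\mathcal H}^2\asymp\int F^2+\int|\nabla^\beta F|^2 .
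$$

This space embeds continuously in the Hölder space $C^{\alpha,1/2}(\mathbb R^d)$. Moreover, $\|f\|_J$ is the least $\mathcal H$-norm of a function equal to $f$ on $J$.

After normalizing $f$, we may therefore suppose that for every $B\subseteq A$ with $|B|\le k$ there is a function $F^B$ with

$$
\|F^B\|_{\mathcal H}\le1,\qquad F^B=0\text{ on }I,\qquad F^B=f\text{ on }B.
$$

We must find $F$ with $F=0$ on $I$, $F=f$ on $A$, and $\|F\|_{\mathcal H}^2\lesssim|A|$.

Let $\mathcal J_zF$ be the Taylor polynomial of $F$ of degree $\alpha$ at $z$. We shall use the inequality

$$
\sum_{j=0}^\beta\int\frac{|\nabla^j(F-\mathcal J_zF)(x)|^2}{|x-z|^{2(\beta-j)}}\,dx\lesssim\|F\|_{\mathcal H}^2. \tag{13}
$$

By density and Fatou's lemma, it suffices to prove this for smooth, compactly supported $F$. Hardy's inequality along rays from $z$ gives

$$
\int\frac{U^2}{|x-z|^{2i}}\le\frac4{(d-2i)^2}\int\frac{|\nabla U|^2}{|x-z|^{2i-2}}
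$$

if either $2i>d$ and $U(z)=0$, or $2i<d$ and $U$ has compact support. Let $U$ be a derivative of $F-\mathcal J_zF$ of order $j<\beta$, and let $i=\beta-j$. The first case occurs when $j\le\alpha$ and the second when $j>\alpha$. Iterating proves (13).

A closed, convex, symmetric set $\mathcal K$ of polynomials of degree at most $\alpha$ is called *Whitney convex at $z$ with constant $W$* if the following holds. Let $0<\delta\le1$, $P\in\mathcal K$, and let $\tilde P$ have degree at most $\alpha$. Suppose that their partial derivatives of each order $j\le\alpha$ at $z$ are bounded in absolute value by $\delta^{\alpha+1/2-j}$ and $\delta^{-j}$, respectively. Then $\mathcal J_z(P\tilde P)\in W\mathcal K$.

We use the main theorem of [5] with the modulus of continuity $\delta^{1/2}$.

> **Finiteness principle** (Fefferman). *For $\alpha,d\ge1$ there is $k=k(\alpha,d)$ with the following property. For each $z$ in a set $A\subset\mathbb R^d$, let $P_z^0$ be a polynomial of degree at most $\alpha$, and let $\mathcal K_z$ be Whitney convex at $z$ with constant $W$. Suppose that for each $B\subseteq A$ with $|B|\le k$, some function of $C^{\alpha,1/2}$-norm at most 1 has its Taylor polynomial in $P_z^0+\mathcal K_z$ at every $z\in B$. Then some function of norm at most $C$ has its Taylor polynomial in $P_z^0+C\mathcal K_z$ at every $z\in A$, where $C=C(\alpha,d,W)$.*

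For $z\in A$, take $P_z^0=\mathcal J_zF^{\{z\}}$ and

$$
\mathcal K_z=\{\mathcal J_zF:\ \|F\|_{\mathcal H}\le1,\ F=0\text{ on }I\cup\{z\}\}.
$$

This set is convex and symmetric, and it is closed by weak compactness of the unit ball. To check Whitney convexity, let $P=\mathcal J_zF$, $\tilde P$ and $\delta$ be as in the definition. By (13) and the bounds on $P$, the $L_2$-norm of $\nabla^jF$ on the ball of radius $\delta$ about $z$ is $\lesssim\delta^{\beta-j}$ for all $j\le\beta$. Let $\chi$ be a fixed smooth function supported in the unit ball and equal to 1 near 0. By Leibniz's rule, $\chi((\cdot-z)/\delta)\tilde PF$ has $\mathcal H$-norm $\lesssim1$. It vanishes on $I\cup\{z\}$, and its Taylor polynomial at $z$ is $\mathcal J_z(P\tilde P)$. Hence $W\lesssim1$.

For $z\in B$ we have $\mathcal J_zF^B\in P_z^0+2\mathcal K_z$, and $F^B$ has Hölder norm $\lesssim1$. After division by a constant, the finiteness principle applies. It gives a function of Hölder norm $\lesssim1$ whose Taylor polynomials $P_z$, $z\in A$, lie in $P^0_z+C\mathcal K_z$. By the definition of $\mathcal K_z$ and Taylor's theorem, there are functions $F_z$ such that

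$$
\begin{gathered}
\|F_z\|_{\mathcal H}\lesssim1,\qquad F_z=0\text{ on }I,\qquad F_z(z)=f_z,\qquad \mathcal J_zF_z=P_z,\\
|\nabla^j(P_z-P_{z'})(z')|\lesssim|z-z'|^{\alpha+1/2-j}\qquad(j\le\alpha;\ z,z'\in A).
\end{gathered}\tag{14}
$$

For $\alpha=0$ the principle is not needed. With $k=2$ and $F_z=F^{\{z\}}$, (14) follows from the Hölder bound on $F^{\{z,z'\}}$.

We now patch these functions together. Take a Whitney decomposition of $\mathbb R^d\setminus A$ ([13], Chapter VI). It consists of dyadic cubes $Q$ with side $\delta_Q\asymp\operatorname{dist}(Q,A)$. It comes with a smooth partition of unity $\varphi_Q$ such that $|\nabla^j\varphi_Q|\lesssim\delta_Q^{-j}$. The supports lie in fixed dilates of the cubes, have bounded overlap, and satisfy $\operatorname{dist}(x,A)\asymp\delta_Q$ on $\operatorname{supp}\varphi_Q$. Let $z_Q\in A$ be a point nearest to $Q$, and put

$$
F=\sum_Q\varphi_QF_{z_Q}.
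$$

Near each $z\in A$ this function coincides with $F_z$, and we set $F(z)=f_z$. Also $F=0$ on $I$, and $\int F^2\le\sum_z\int F_z^2\lesssim|A|$.

Let $x\in Q$. Since $P_{z_Q}$ has degree less than $\beta$,

$$
\nabla^\beta F=\nabla^\beta\sum_{Q'}\varphi_{Q'}\big\{(F_{z_{Q'}}-P_{z_{Q'}})+(P_{z_{Q'}}-P_{z_Q})\big\}.
$$

The cubes $Q'$ that contribute at $x$ have $\delta_{Q'}\asymp|x-z_{Q'}|\asymp\delta_Q$. Let $\Delta_Q\lesssim\delta_Q$ be the diameter of the set consisting of $z_Q$ and of all $z_{Q'}$ that contribute somewhere on $Q$. By (14), for $j\le\alpha$,

$$
|\nabla^j(P_{z_{Q'}}-P_{z_Q})(x)|\lesssim\Delta_Q^{1/2}\delta_Q^{\alpha-j}.
$$

As $2(\beta-\alpha)=d+1$, Leibniz's rule gives

$$
|\nabla^\beta F(x)|^2\lesssim\sum_{z\in A}\sum_{j=0}^\beta\frac{|\nabla^j(F_z-P_z)(x)|^2}{|x-z|^{2(\beta-j)}}+\frac{\Delta_Q}{\delta_Q^{d+1}} .
$$

Integrating and using (13), we obtain

$$
\int|\nabla^\beta F|^2\lesssim|A|+\sum_Q\Delta_Q/\delta_Q .
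$$

It remains to bound the last sum. Enumerate $A$ as $z_1,z_2,\dots$, where each $z_i$, $i\ge2$, maximizes the distance $t_i$ to its predecessors. The $t_i$ are nonincreasing. Suppose that $\Delta_Q>0$. Every point of $A$ is within $\Delta_Q/4$ of the initial segment formed by $z_1$ and the $z_i$ with $t_i>\Delta_Q/4$. The two points that realize $\Delta_Q$ are therefore within $\Delta_Q/4$ of two distinct members of this segment. The later of these, say $z_i$, satisfies

$$
\Delta_Q/4<t_i\le3\Delta_Q/2,\qquad\operatorname{dist}(z_i,Q)\lesssim\delta_Q .
$$

Assign $Q$ to $i$. The cubes assigned to $i$ have $\delta_Q\gtrsim t_i$, and boundedly many of them have any given side. Their terms, each at most $4t_i/\delta_Q$, thus have a bounded sum. Hence $\sum_Q\Delta_Q/\delta_Q\lesssim|A|$, and $\|F\|^2_{\mathcal H}\lesssim|A|$. $\square$

**8. Proof of Corollary 2.** By Theorem 4, $\gamma_k[\Sigma]\le\gamma_0$ for constants $k$ and $\gamma_0$ of the permitted kind. Let $K$ correspond to $\gamma=3\gamma_0$, and take $m=\lceil3Ks\rceil$. For large $C$ we have $m\le\sqrt p$.

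The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [4]. Take $t^2=2(m+3)h$ and a union bound over the sets of size $m$. For large $C$, with probability at least $1-p^{-2}$,

$$
\tfrac n2\Sigma_J\preceq X_J'X_J\preceq\tfrac{3n}2\Sigma_J\qquad\text{for all }|J|\le m .
$$

On this event $\gamma_k(X,m)\le\gamma$ by Theorem 4(v), (1) holds, and $r^2(\theta)\le3sh$. Theorem 1 gives $\|X(\hat\theta-\theta)\|^2\le3Ksh$, and its proof gives $|\hat I|\le m/12$. Thus $\hat\theta-\theta$ has at most $m$ nonzero entries, and the last display completes the proof. $\square$

**9. Proof of Proposition 1.** The model $\{1\}$ gives the bound on $r^2(\theta)$. Put $\lambda=6ah+9n\bar T$, and let $I_i$ consist of the first $i$ distinct indices proposed. With probability $1-n/p$ we have $1\notin I_n$.

Given such proposals, $Y\sim N_n(0,(M^2+1)\mathrm{Id})$ is independent of the columns in $I_n$. A union bound over at most $n^2$ pairs shows that, with probability at least $1-1/n$,

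$$
\|(H_{I_i}-H_{I_i\setminus\{j\}})Y\|^2\ge\lambda\qquad\text{for all }i\le n,\ j\in I_i .
$$

On this event, every addition $I_{i-1}\to I_i$ is accepted, and every deletion is accepted with probability at most $e^{-4n}$. No addition to $I_n$ is admissible. So, except with probability $e^{-3n}$, only $I_0,\dots,I_n$ are visited in the first $e^n$ steps.

By Chebyshev's inequality, $n/2\le\|\varepsilon\|^2\le3n/2$ except with probability $8/n$. The loss of $I_n$ is $\|\varepsilon\|^2$. For $i<n$,

$$
\|H_{I_i}Y-\mu\|\ge\|(\mathrm{Id}-H_{I_i})Y\|-\|\varepsilon\|\ge\sqrt\lambda-\|\varepsilon\|\ge\sqrt n .\qquad\square
$$

## REFERENCES

[1] BELITSER, E. and GHOSAL, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *Ann. Statist.* **48** 3113–3137, and its supplement.

[2] CHANDRASEKARAN, G., MEKA, R. and STAVROPOULOS, K. (2025). Sparse linear regression is easy on random supports. Preprint.

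[3] DAS, A. and KEMPE, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *Proc. ICML*.

[4] DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I 317–366. North-Holland.

[5] FEFFERMAN, C. (2005). A generalized sharp Whitney theorem for jets. *Rev. Mat. Iberoam.* **21** 577–688.

[6] KELNER, J., KOEHLER, F., MEKA, R. and MOITRA, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In *Proc. NeurIPS*.

[7] KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2021). On the power of preconditioning in sparse linear regression. In *Proc. FOCS*.

[8] KELNER, J., KOEHLER, F., MEKA, R. and ROHATGI, D. (2024). Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. In *Proc. COLT*.

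[9] KUMAR, S., SARKAR, P., TIAN, K. and ZHU, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

[10] LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. and WU, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In *Proc. FOCS*.

[11] MALIOUTOV, D. M., JOHNSON, J. K. and WILLSKY, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7** 2031–2064.

[12] NEAL, R. M. (2001). Annealed importance sampling. *Stat. Comput.* **11** 125–139.

[13] STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

[14] YANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.

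[15] ZHANG, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Trans. Inform. Theory* **57** 4689–4708.

[16] ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Proc. COLT*.

[17] ZHANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* **11** 752–799.
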